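# Is a Larger Ball Always Better? A Sharp Comparison Theory for the Broximal Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball-Proximal ("Broximal") Point Method (BPM) repeatedly minimizes an objective over a ball of radius $t$ around the current iterate. On convex problems it stops at an exact minimizer, and its guarantees improve as $t$ grows. We ask whether the method itself improves: if BPM solves a given problem in $K$ steps with radius $t$, how many steps can it need with radius $\lambda t$?

We answer this for every $\lambda$. For $\lambda>2$, the worst case is asymptotic to $\frac{2\lambda-1}{\lambda(\lambda-2)}K$. For $\lambda=2$, it is $\Theta(K^{4/3})$. For $\lambda<2$, $\lambda\ne1$, it is $\Theta(K^2/\log^2K)$. Enlarging the ball is guaranteed not to cost extra steps exactly when $\lambda\ge2+\sqrt3$. With the radius unchanged, a doubly exponentially small move of the starting point can also turn $K$ steps into order $K^2/\log^2K$, and no more. All lower bounds hold for piecewise linear objectives.

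## 1 Introduction

The radius of a trust region is usually viewed as a trade-off: a larger region makes the subproblem harder, and in return fewer subproblems are needed. The second half of this statement can be tested in isolation when every subproblem is solved exactly, on the objective itself.

### 1.1 Convex optimization with a ball oracle

Throughout, $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and its set of minimizers $\mathcal X_f$ is nonempty. Starting from $x_0\in\operatorname{dom}f$, the Broximal Point Method of Gruntkowska et al. (2025) iterates
$$x_{k+1}\in\operatorname{brox}^t_f(x_k):=\operatorname*{arg\,min}_{z\in B_t(x_k)}f(z),\tag{BPM}$$
where $B_t(x)$ is the closed Euclidean ball. The next iterate is unique unless the ball meets $\mathcal X_f$. In that case we take the nearest minimizer. This choice does not affect the *termination time*
$$K_t(f,x_0):=\min\{k\ge0:x_k\in\mathcal X_f\}.$$
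With $d_0:=\operatorname{dist}(x_0,\mathcal X_f)$, the triangle inequality and Theorem 8.1 of that paper give
$$d_0/t\le K_t(f,x_0)\le\lceil d_0^2/t^2\rceil.\tag{1}$$

### 1.2 Comparing two runs

Both bounds in (1) decrease with $t$, but they are far apart, so they say little about the effect of changing the radius on one fixed problem. We measure that effect by
$$\Psi_\lambda(K):=\sup\{K_{\lambda t}(f,x_0):K_t(f,x_0)\le K\},$$
where the supremum is over all dimensions, objectives and starting points. By scaling, it does not depend on $t$. From (1) one gets only $\Psi_\lambda(K)\le\lceil K^2/\lambda^2\rceil$.

### 1.3 Summary of contributions

1. **Sharp comparison of radii.** We determine the growth of $\Psi_\lambda$ for every $\lambda$ (Table 1). There is a phase transition at $\lambda=2$, which has an exponent of its own.
2. **Exact monotonicity threshold.** Multiplying the radius by $\lambda>1$ never increases the termination time if and only if $\lambda\ge2+\sqrt3$ (Corollary 3.3).
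3. **Sharp sensitivity to initialization.** The map $x_0\mapsto x_k$ is Hölder continuous with exponent $2^{-k}$, and no better exponent holds uniformly in $f$ (Theorem 2.1). A perturbation of size $2^{-2^{cK}}t$ can raise the termination time from $K$ to order $K^2/\log^2K$. No perturbation of size at most $t$ does worse.

**Table 1.** Worst-case number of steps with radius $\lambda t$ on a problem solved in $K$ steps with radius $t$.

| Ratio | Bound implied by (1) | $\Psi_\lambda(K)$ (Theorems 3.1, 3.2) |
|---|---|---|
| $\lambda>2$ | $O(K^2)$ | $\big(\frac{2\lambda-1}{\lambda(\lambda-2)}+o(1)\big)K$ |
| $\lambda=2$ | $O(K^2)$ | $\Theta(K^{4/3})$ |
| $0<\lambda<2$, $\lambda\neq1$ | $O(K^2)$ | $\Theta(K^2/\log^2K)$ |

### 1.4 Comments on scope

We count exact oracle calls, and the implied constants depend on $\lambda$. The upper bounds are independent of the dimension and need no regularity of $f$. The examples have dimension $O(K^2)$, and we do not control their conditioning. They delimit what can be guaranteed and need not reflect typical behavior.

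## 2 BPM and Nonexpansiveness

Two runs of the proximal point method with the same step sizes never move apart, because the proximal operator is nonexpansive (Rockafellar, 1976). A broximal step is a proximal step whose step size depends on the input. This dependence destroys nonexpansiveness, and the loss compounds over the iterations.

**Theorem 2.1.** *Let $\{x_k\}$ and $\{y_k\}$ be runs of BPM on $f$ with radius $t$, and let $\delta:=\|x_0-y_0\|\le t$. Then*
$$\|x_k-y_k\|\le(k+1)\,t\,(\delta/t)^{2^{-k}}.$$
*Conversely, for every $k\ge1$ and $0<\delta\le t/100$, there are a piecewise linear convex function and starting points at distance $\delta$ for which $\|x_k-y_k\|\ge\frac t{100}(\delta/t)^{2^{-k}}$.*

The proof is in Appendix B. To compare termination times, we will match the iterates of two runs by their objective values instead of their indices.

## 3 Comparison Theory

For $\lambda>2$, write $c_\lambda:=\frac{2\lambda-1}{\lambda(\lambda-2)}$. Our upper bounds allow the radius and the starting point to change together.

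**Theorem 3.1.** *Let $x_0,y_0\in\operatorname{dom}f$ satisfy $\delta:=\|x_0-y_0\|\le t$. Suppose that $K_t(f,x_0)\le K$ for an integer $K\ge1$, and let $J:=K_{\lambda t}(f,y_0)$.*

*(i) If $\lambda>2$, then $J\le1+c_\lambda(K-1)+\frac{\delta^2}{\lambda(\lambda-2)t^2}$.*

*(ii) If $\lambda=2$, then $J\le14K^{4/3}$.*

*(iii) If $0<\lambda<2$, then $J\le C_\lambda K^2/\log^2(K+1)$, where $C_\lambda$ depends only on $\lambda$.*

*Proof sketch.* Merge the two runs in order of decreasing objective value, and track the squared distance between their current points. A step of the first run raises it by at most $(2\lambda-1)t^2$, and a step of the second by at most $\lambda(2-\lambda)t^2$. For $\lambda>2$ the second number is negative, which gives (i). For $\lambda=2$ it vanishes, which forces the second run to move almost parallel to the first and leads to (ii). For (iii), we compare the runs on $\log K$ time scales and add the resulting inequalities using a Fourier multiplier bound. Appendix C has the full proof. ∎

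All three bounds are sharp.

**Theorem 3.2.** *Fix $\lambda,t>0$. There is $c>0$ such that, for every large $K$, some piecewise linear convex function $f$ and points $x_0,y_0$ satisfy $K_t(f,x_0)\le K$ and*
$$K_{\lambda t}(f,y_0)\ge\begin{cases}(c_\lambda-o(1))K,&\lambda>2,\\ cK^{4/3},&\lambda=2,\\ cK^2/\log^2K,&\lambda<2.\end{cases}$$
*Here $y_0=x_0$ if $\lambda\ne1$, and $\|y_0-x_0\|\le2^{-2^{cK}}t$ if $\lambda=1$.*

*Proof sketch.* The two runs drift together in one direction while following nearly parallel winding curves. The second curve is an enlarged copy of the first, so it takes longer to traverse. Slow oscillations on $\log K$ scales, together with auxiliary coordinates, keep all later points beyond the tangent hyperplane of each step. Such data can be interpolated by a convex function. Appendix D has the full proof. ∎

**Corollary 3.3.** *Let $\lambda>1$. The inequality $K_{\lambda t}(f,x_0)\le K_t(f,x_0)$ holds for all $d$, $f$ and $x_0$ if and only if $\lambda\ge2+\sqrt3$.*

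*Proof.* For $\lambda>2$, the condition $c_\lambda\le1$ is equivalent to $\lambda\ge2+\sqrt3$. Apply Theorem 3.1(i) with $\delta=0$ for sufficiency, and Theorem 3.2 for necessity. ∎

We note three consequences.

- **Doubling, tripling and quadrupling differ.** Doubling the radius can multiply the number of steps by a factor of order $K^{1/3}$. Tripling can multiply it by a factor approaching $5/3$. Quadrupling never increases it.
- **The upper bounds hold at every accuracy.** For $\ell\ge\min f$, BPM has the same iterates on $f$ and on $\max\{f,\ell\}$ until its ball meets $\{f\le\ell\}$. Hence Theorem 3.1 also compares the times needed to reach any target value.
- **Doubly exponential is the right scale.** If $K_t(f,x_0)\le K$ and $\|x_0-y_0\|\le(K+1)^{-2^K}t$, then Theorem 2.1 gives $\|x_K-y_K\|\le t$. Therefore $K_t(f,y_0)\le K+1$.

## 4 Related Results in the Literature

Carmon et al. (2020) studied ball oracles, including their plain iteration, and Gruntkowska et al. (2025) proved the finite termination bound (1). The closest subsequent work is that of Richtárik and Li (2026). They show that the upper bound in (1) is asymptotically attained as the dimension grows (Theorem 4.11), and that the termination time is linear in $d_0/t$ in each fixed dimension (Theorem 4.5). The latter result means that superlinear growth of $\Psi_\lambda$ requires unbounded dimension. Abdikarimova et al. (2026) bound hitting times under inexact steps. These results compare one run with the solution set. To our knowledge, the termination times of two runs on the same objective have not been compared before.

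Several of our tools have classical sources. BPM projects successively onto nested sublevel sets, so it is a catching-up scheme in the sense of Moreau (1977). Lemma A.3 is a discrete form of his comparison argument for sweeping processes, with the negative squared steps retained. Kobayashi (1975) compares proximal sequences with different step sizes, in terms of those step sizes and a subgradient norm. Lemma A.4 is a version of the construction of Afriat (1967), and the multiplier estimate in Appendix C is a standard Littlewood–Paley bound.

# Appendix

We rescale so that $t=1$ and write $s:=\lambda$ for the second radius. The steps of paths $\{x_i\}$ and $\{y_j\}$ are $a_i:=x_i-x_{i-1}$ and $b_j:=y_j-y_{j-1}$.

## A Basic Facts

**Fact A.1** (Gruntkowska et al., 2025, Theorems D.1 and D.2). *Let $x\in\operatorname{dom}f$ and $B_t(x)\cap\mathcal X_f=\emptyset$. Then $\operatorname{brox}_f^t(x)$ is a single point $u$, $\|u-x\|=t$, and $c(x-u)\in\partial f(u)$ for some $c\ge0$.*

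Here $c>0$, because $u$ is not optimal. If the ball meets $\mathcal X_f$, the step is a projection onto $\mathcal X_f$. In both cases, a BPM step from $x$ to $u$ satisfies $\langle u-x,z-u\rangle\ge0$ whenever $f(z)\le f(u)$. Equivalently,
$$\|u-z\|^2\le\|x-z\|^2-\|u-x\|^2\qquad\text{whenever }f(z)\le f(u).\tag{2}$$

**Definition A.2** (Schedule). A *schedule* is a list $z_1,\dots,z_n$ that interleaves initial segments of $x_1,x_2,\dots$ and $y_1,y_2,\dots$, keeping the order within each path. Let $c_k$ be the step arriving at $z_k$. The schedule is *admissible* if its $x$-steps have length $1$, its $y$-steps have length $s$, and
$$\langle c_k,z_l-z_k\rangle>0\qquad\text{for all }k<l.$$

Suppose that $z_1,\dots,z_k$ contain $i$ points of the first path and $j$ of the second. Put $W_k:=y_j-x_i$. When both paths continue beyond the list, the *partner* $z_k'$ of $z_k$ is the next point of the other path: $y_{j+1}$ if $z_k=x_i$, and $x_{i+1}$ if $z_k=y_j$. Let $c_k'$ be the step arriving at $z_k'$, and define the *slack* $\sigma_k:=\langle c_k,z_k'-z_k\rangle$.

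**Lemma A.3** (Energy identity). *Whenever partners are defined,*
$$\|W_k\|^2-\|W_{k-1}\|^2+2\sigma_k=2\langle c_k,c_k'\rangle-\|c_k\|^2.$$

*Proof.* Let $p:=z_k'-c_k'$ be the current point of the other path. Then $\|W_k\|=\|p-z_k\|$ and $\|W_{k-1}\|=\|p-z_k+c_k\|$. Expand the square and use $\langle c_k,p-z_k\rangle=\sigma_k-\langle c_k,c_k'\rangle$. ∎

**Lemma A.4** (Interpolation). *Suppose that an admissible schedule lists $x_1,\dots,x_I$ and $y_1,\dots,y_J$, with $J\ge1$, and ends with $x_I$. Then there is a piecewise linear convex function $f$ on the span of the two paths such that*

- *$x_1,\dots,x_{I-1}$ are the BPM iterates from $x_0$ with radius $1$, and $K_1(f,x_0)\le I$;*
- *$y_1,\dots,y_J$ are the BPM iterates from $y_0$ with radius $s$, and $K_s(f,y_0)>J$.*

*Proof.* Set $f_n\equiv0$. For $k=n-1,\dots,1$, define $f_k(z):=\phi_k-\beta_k\langle c_k,z-z_k\rangle$ as follows. First choose $\phi_k>\max_{l>k}f_l(z_k)$. Then use admissibility to choose $\beta_k>0$ so large that $f_k(z_l)\le0$ for all $l>k$.

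Let $f:=\max_kf_k\ge0$. Then $f(z_n)=0$, and $f(z_k)=f_k(z_k)>0$ for $k<n$. For such $k$, the point $z_k$ is the unique minimizer of $f_k$, and hence of $f$, on the ball with center $z_k-c_k$ and radius $\|c_k\|$. Finally, $B_1(x_{I-1})$ contains the minimizer $x_I$. ∎

Our constructions take place in a Hilbert space with a distinguished unit vector $e$. We call $\langle z,e\rangle$ the *height* of $z$, and $z^\perp:=z-\langle z,e\rangle e$ its *horizontal part*. A *new direction* is a unit vector orthogonal to everything used so far.

## B BPM and Nonexpansiveness

**Lemma B.1.** *Let $s=1$ and $y_0-x_0=\delta_0e$, and put $\delta_n:=\langle y_n-x_n,e\rangle$. Suppose that $a_n$ and $b_n$ are unit vectors of heights at least $1/2$ and $2/5$, respectively, that steps with different indices have orthogonal horizontal parts, and that*
$$\|a_n-b_n\|^2<\delta_{n-1}\le1/100.$$
*Then the schedule $x_1,y_1,x_2,y_2,\dots$ is admissible.*

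*Proof.* Steps with different indices have positive inner products. It therefore suffices to check each point against the next one in the list:
$$\langle a_n,y_n-x_n\rangle=\langle a_n,e\rangle\delta_{n-1}-\tfrac12\|a_n-b_n\|^2>0,$$
$$\langle b_n,x_{n+1}-y_n\rangle=\langle b_n,e\rangle\big(\langle a_{n+1},e\rangle-\delta_{n-1}\big)-\tfrac12\|a_n-b_n\|^2>0.\qquad∎$$

Any transition from $\delta_{n-1}$ to $\delta_n$ within $(0,1/100]$ that satisfies
$$4(\delta_n-\delta_{n-1})^2<\delta_{n-1}\tag{3}$$
can be realized under these hypotheses. Take a new direction $e_n$, let $\beta:=\frac12+\delta_n-\delta_{n-1}$, and set $a_n:=\frac12e+\frac{\sqrt3}2e_n$ and $b_n:=\beta e+\sqrt{1-\beta^2}\,e_n$. Then $\|a_n-b_n\|\le2|\delta_n-\delta_{n-1}|$.

In particular, we may take $\delta_n=\sqrt{\delta_{n-1}}/10$, which gives
$$100\,\delta_n=(100\,\delta_0)^{2^{-n}}.\tag{4}$$

*Proof of Theorem 2.1.* For the lower bound, use (4) for $k$ rounds, append the step $a_{k+1}=e$, and apply Lemma A.4.

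For the upper bound, let $\rho_k:=\|x_k-y_k\|$, and assume by symmetry that $f(y_{k+1})\le f(x_{k+1})$. If $x_{k+1}$ is optimal, both steps are projections onto $\mathcal X_f$, so $\rho_{k+1}\le\rho_k$. Otherwise, (2) gives
$$\rho_{k+1}^2\le\|x_k-y_{k+1}\|^2-1\le\rho_k^2+2\rho_k.$$
Thus $\rho_k\le(k+1)\eta$ with $\eta\le1$ implies $\rho_{k+1}\le(k+2)\sqrt\eta$, and the claim follows by induction. ∎

## C Comparison Theory: Upper Bounds

*Proof of Theorem 3.1.* Let $I:=K_1(f,x_0)\le K$. We may assume $J\ge1$. We may also assume $I\ge1$, since otherwise (1) gives $J\le\lceil s^{-2}\rceil$.

List the nonoptimal iterates $x_1,\dots,x_{I-1},y_1,\dots,y_{J-1}$ in order of nonincreasing objective value. Every listed step has full length, and every slack is nonnegative by (2). If the first $k$ entries contain $i$ points of the first run and $j$ of the second, Lemma A.3 gives
$$0\le\|W_k\|^2\le\delta^2+(2s-1)i+s(2-s)j.\tag{5}$$

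**Part (i).** Take $i=I-1$ and $j=J-1$ in (5).

**Part (ii).** Let $s=2$. For a listed point $y_j$ with partner $x_i$, write $\sigma(j)$ for its slack and put $\epsilon_j:=4-2\langle a_i,b_j\rangle\ge0$. Since $\|a_i\|\le1$, we have $\|b_j-2a_i\|^2\le2\epsilon_j$. Lemma A.3 and (5) give
$$\sum_j\big(\epsilon_j+2\sigma(j)\big)\le3K,\qquad\|x_i-y_j\|\le\sqrt{3K}+1\le3\sqrt K.$$
Call $j$ *good* if $\epsilon_j\le K^{-1/3}$ and $\sigma(j)\le1$. At most $3K^{4/3}+\frac32K$ indices are not good.

Fix $i$, and consider the block of consecutive indices $j$ with partner $x_i$. Put $\eta_j:=\langle a_i,x_i-y_j\rangle$. For $j$ in the block,
$$\eta_{j-1}-\eta_j=2-\tfrac12\epsilon_j,\qquad2\eta_j=\sigma(j)+\langle2a_i-b_j,x_i-y_j\rangle.$$
Hence a good index has $|\eta_j|\le H:=3K^{1/3}$.

Clip the sequence $\eta_j$ to $[-H,H+1]$. The clipped sequence falls by at least $1$ at each good index, and rises by at most $\epsilon_j/2$ at any other. So the block has at most $2H+1+\frac12\sum\epsilon_j$ good indices, with the sum taken over the block. There are at most $K$ blocks, and therefore
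$$J-1\le3K^{4/3}+\tfrac32K+K(6K^{1/3}+1)+\tfrac32K\le13K^{4/3}.$$

**Part (iii).** Let $s<2$. By (1), we may assume that $K$ is large in terms of $s$. We may also assume $J\ge K^{3/2}$.

For $0<i<I$, let $J_i$ be the number of $y$-points listed before $x_i$. Set $J_0:=0$ and $J_I:=J-1$, and define
$$w_i:=y_{J_i}-x_i,\qquad E_i:=s^2J_i+\|w_i\|^2.$$
By (5), $\|w_i\|\le\sqrt{3K+J}+1\le3\sqrt J$.

Let $0\le i<l\le I$ and $X:=x_l-x_i$. Applying (2) with $z=x_l$ to the $y$-steps numbered $J_i+1,\dots,J_l$ gives
$$s^2(J_l-J_i)\le\|w_i-X\|^2-\|w_l\|^2.$$
Applying (2) with $z=y_{J_l+1}$ to the $x$-steps numbered $i+1,\dots,l$ gives
$$0\le\|X\|^2+2\langle X,y_{J_l+1}-x_l\rangle\le\|X\|^2+2\langle X,w_l\rangle+4\|X\|.$$
Adding these and using $\|X\|\le l-i$, we obtain
$$E_l-E_i\le2\langle x_l-x_i,w_l-w_i\rangle+6(l-i)^2.\tag{6}$$

Extend $x_i,w_i,E_i$ to all integers by keeping them constant for $i\le0$ and for $i\ge I$. Inequality (6) remains valid. Let $k\le K^{1/4}$ be a power of two, and sum (6) with $l=i+k$ over $-k<i<I$. There are at most $2K$ terms, and the left side sums to $k(E_I-E_0)\ge k(s^2(J-1)-1)$. Dividing by $2k$ and summing by parts gives, for large $K$,
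$$\frac{s^2J}4\le\sum_i\langle w_i,H_k(i)\rangle,\qquad H_k(i):=\frac{2x_i-x_{i-k}-x_{i+k}}k.\tag{7}$$

The sequence $H_k$ is obtained from $(a_i)$ by convolution. At a point $\xi\ne1$ of the unit circle, with $\rho:=|1-\xi|$, the multiplier has modulus
$$\frac{|1-\xi^k|^2}{k\rho}\le\min\Big\{k\rho,\frac4{k\rho}\Big\}.$$
These bounds sum to at most $8$ over all powers of two. By Plancherel's theorem, $\|\sum_kH_k\|_{\ell^2}\le8\sqrt K$.

The sum $\sum_kH_k$ is supported on at most $3K$ indices, and there are at least $\frac14\log_2K$ values of $k$. Summing (7) and applying Cauchy–Schwarz yields
$$\frac{s^2J\log_2K}{16}\le3\sqrt{3KJ}\cdot8\sqrt K.$$
This proves (iii). ∎

## D Comparison Theory: Lower Bounds

The example has two parts. The *core* produces the slowdown, but it needs well-separated starting points. The *launch* creates that separation.

### D.1 The core

**Proposition D.1.** *Fix $s>0$ and, if $s>2$, a number $c<c_s$. For every large integer $N$ there are $R\ge N^{1/3}$, $D\ge1$ and $h>0$ with the following property. For every vector $\Delta$ such that*
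$$|\langle\Delta,e\rangle|\le h,\qquad R\le\|\Delta^\perp\|\le2R,\tag{8}$$
*there is an admissible schedule with $x_0=0$ and $y_0=\Delta$, ending with an $x$-point, whose listed points $z$ satisfy*
$$\langle z,e\rangle>h,\qquad|\langle z,\Delta^\perp\rangle|\le D\|\Delta^\perp\|.\tag{9}$$
*Its numbers $I$ of $x$-points and $J$ of $y$-points satisfy, with constants independent of $N$ and $\Delta$:*

- *if $s>2$, then $I=N$, $J\ge cN$ and $R^2+D=o(N)$;*
- *if $s=2$, then $I=2N$, $J=\Omega(N^{4/3})$ and $R^2+D=O(N)$;*
- *if $s<2$, then $I=N$, $J=\Omega(N^2/\log^2N)$ and $R^2+D=O(N)$.*

*Proof.* We first build a preliminary schedule whose steps are too short and whose slacks may be negative. Step 5 repairs both defects.

If $s>2$, fix $\mu\ge1$ with $c<\mu/s<c_s$, which is possible because $sc_s>2$. We then choose a large $A$, a small $\varepsilon$, a small $\kappa$ and a large $N$, in this order. In Steps 1–5, constants in $O(\cdot)$ depend only on $s$, while those in $O_\varepsilon(\cdot)$ may also depend on $A$ and $\varepsilon$.

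Put $L:=\lceil\log_2N\rceil$, and define $U$, $R$ and a function $M$ on $[0,\infty)$ as follows.

| | $U$ | $M(u)$ | $R$ |
|---|---|---|---|
| $s>2$ | $AL/\varepsilon$ | $\mu$ | $N^{1/3}$ |
| $s=2$ | $N^{1/6}$ | $\kappa U^2$ | $N^{1/2}$ |
| $s<2$ | $AL/\varepsilon$ | $1+\kappa u/U^2$ | $N^{1/3}$ |

In every case $U\ge AL/\varepsilon$, $M\ge1$ and $0\le\dot M\le U^{-2}$. For $s=2$ we also have $M\ge U$.

**Step 1: the curves.** The curve $\zeta(u):=\exp(-u^2/2)\,(u^n/\sqrt{n!})_{n\ge0}$ in $\ell^2$ satisfies $\langle\zeta(u),\zeta(u')\rangle=\exp(-(u-u')^2/2)$. For $0\le\ell\le L$, let $U_\ell:=2^\ell U$, and let $\zeta_\ell(u)$ be copies of $\zeta(u/U_\ell)$ in mutually orthogonal horizontal subspaces. Set
$$q_\ell:=\varepsilon\max\{2^{-\ell/2},L^{-1/2}\},\qquad Z:=U\zeta_0+A\sum_{\ell=1}^Lq_\ell^{-1}\zeta_\ell,\qquad Q:=\sum_{\ell=1}^Lq_\ell U_\ell\zeta_\ell.$$
The vector $v:=U\dot\zeta_0$ has unit length, and $\|\dot v\|=\sqrt3/U$. By orthogonality,
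$$\|Z\|^2\le2U^2,\qquad\|\dot Z-v\|\le\frac A{\varepsilon U},\qquad\|\dot Z\|^2\le2,\qquad\|\dot Q\|^2\le2\varepsilon^2.$$

Define
$$X_1(u):=Z(u)+\frac uUe,\qquad X_2(u):=Q(u)+\varepsilon ue,$$
$$X:=X_1+X_2,\qquad Y:=X+(M-1)Z.$$
Then
$$\|\dot X_1-v\|=O_\varepsilon(1/U),\qquad\|\dot X_2\|\le2\varepsilon,\qquad\|\dot Y/M-v\|\le\frac{2\varepsilon}M+O_\varepsilon(1/U).\tag{10}$$

**Step 2: the preliminary schedule.** Let $X_*:=X$ if $s\ne2$, and $X_*:=X_1$ if $s=2$. The length of a chord of $X_*$ depends only on its duration. Let $\theta$ be the least duration giving squared length $1-U^{-2}$.

Set $\tau_0:=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ with $\|Y(\tau_j)-Y(\tau_{j-1})\|^2=s^2-U^{-2}$. By (10),
$$\theta=1+O(\varepsilon),\qquad\int_{\tau_{j-1}}^{\tau_j}M=(1+O(\varepsilon))s,\qquad\tau_j-\tau_{j-1}\le2s.\tag{11}$$

Put $y_j:=Y(\tau_j)$ and give it the *time stamp* $\tau_j$. The first path starts at $X(\theta+2s)$. In round $n\ge1$, it moves from $X(n\theta+2s)$ to $X((n+1)\theta+2s)$:

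- if $s\ne2$, it does so in one step;
- if $s=2$, it first takes the increment of $X_1$, and then the increment of $X_2$ as a separate *short step*.

The points of round $n$ have stamp $n\theta$. List the points with stamps in $(0,N\theta]$ in order of their stamps, putting $y$-points first in ties.

Let $\omega_k>0$ be the height of $c_k$, and set $h:=\frac13\min_k\omega_k$. Given $\Delta$ as in (8), translate the second path along $e$ so that $\langle W_0,e\rangle=\langle\Delta,e\rangle$. This translation has size $O(1)$.

**Step 3: a forward inequality.** Let $k<l$. Put $\bar z:=z_k$ if $z_l$ is on the same path as $z_k$, and $\bar z:=z_k'$ otherwise. We claim that
$$\langle c_k^\perp,z_l-\bar z\rangle\ge0.\tag{12}$$

The horizontal part of each step is the increment, over an interval, of a curve $S=mZ+\chi Q$. Here $(m,\chi)=(M,1)$ for $y$-steps, and $(m,\chi)\in\{(1,1),(1,0),(0,1)\}$ for $x$-steps. Each point has horizontal part $m'Z(u')+Q(u'')$, where $m'\ge1$ and $u'-\theta\le u''\le u'$. Fix $u$ in the interval of $c_k$. It suffices to prove $\langle\dot S(u),z_l-\bar z\rangle\ge0$.

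*Case 1: the parameter $u'$ of $z_l$ is at most $u+U/2$.* Then $(z_l-\bar z)^\perp$ is a sum of increments of such curves $\tilde S$ over times $u+\rho$ with $|\rho|\le U/2$. In the $\ell$th subspace, write $S=p\zeta_\ell$ and $\tilde S=\tilde p\zeta_\ell$. We have $0\le\dot p\le p/U^2$, and likewise for $\tilde p$. This subspace contributes to $\langle\dot S(u),\dot{\tilde S}(u+\rho)\rangle$ the amount
$$\frac{\exp(-\rho^2/2U_\ell^2)}{U_\ell^2}\Big[p\tilde p\Big(1-\frac{\rho^2}{U_\ell^2}\Big)+\rho\,(p\dot{\tilde p}-\dot p\tilde p)+U_\ell^2\dot p\dot{\tilde p}\Big],$$
with $p$ evaluated at $u$ and $\tilde p$ at $u+\rho$. The bracket is at least $p\tilde p\,(\frac34-\frac1{2U})\ge0$, as required.

*Case 2: $u'>u+U/2$.* Then $u'-u$ and $u''-u$ lie in $[U/4,U_L]$. For $F,G\in\{Z,Q\}$, with coefficients $F_\ell,G_\ell\ge0$, define
$$g_{FG}(\rho):=\langle\dot F(u),G(u+\rho)\rangle=\sum_\ell F_\ell G_\ell\frac\rho{U_\ell^2}\exp\Big(-\frac{\rho^2}{2U_\ell^2}\Big).$$
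This function has the sign of $\rho$, and $|g_{FG}(\rho)|\le2|\rho|$.

For $\rho\ge0$, the quantity $g_{ZQ}(\rho)/A$ is the sum of $r\exp(-r^2/2)\le\min\{r,1/r\}$ over the dyadic values $r=\rho/U_\ell$, $\ell\ge1$. Hence $g_{ZQ}\le4A$. If $\rho\in[U/4,U_L]$, one of these values lies in $[1/8,1]$. Keeping that term of $g_{ZQ}$ and the last term of $g_{QQ}$ gives
$$g_{ZQ}(\rho)\ge\frac A9,\qquad g_{QQ}(\rho)\ge\frac{\varepsilon^2\rho}{2L}\ge\frac{4A\rho}{U^2}\ge\dot M\int_0^\rho g_{ZQ}.\tag{13}$$

For a point $z$ with parameters $(m',u',u'')$, let $\Gamma(z):=\langle\dot S(u),z-Q(u)\rangle$. Expanding,
$$\begin{aligned}\Gamma(z)={}&mm'g_{ZZ}(u'-u)+\chi m'g_{ZQ}(u'-u)+m\,g_{ZQ}(u''-u)+\chi\,g_{QQ}(u''-u)\\&+\dot m\Big[m'\langle Z(u),Z(u')\rangle-\int_0^{u''-u}g_{ZQ}\Big].\end{aligned}$$
Note that $\dot m\ne0$ only if $\chi=1$, and that $0\le\dot m\langle Z(u),Z(u')\rangle\le2$. By (13), $\Gamma(z_l)\ge(m+\chi)A/9$.

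For $\bar z$ there are four possibilities.

- If $c_k$ is an $x$-step and $\bar z=z_k$, then $m'=1$ and the lags $u'-u$, $u''-u$ are $O(1)$. So $\Gamma(\bar z)=O(1)$.
- If $c_k$ is an $x$-step of round $n$ and $\bar z=z_k'$, then $u'=u''\le n\theta+2s\le u$. So $\Gamma(\bar z)\le0$.
- If $c_k$ is a $y$-step and $\bar z=z_k$, then $m'=O(m)$ and the lags are $O(1/m)$. So $\Gamma(\bar z)=O(m)$.
- If $c_k$ is a $y$-step and $\bar z=z_k'$, then $m'=1$ and the lags are $O(1)$. So $\Gamma(\bar z)=O(m)$.

These constants do not depend on $A$. Taking $A$ large gives $\Gamma(z_l)\ge\Gamma(\bar z)$ and proves (12).

**Step 4: the energy budget.** Let $M_k$ be the value of $M$ at the stamp of $z_k$, with $M_0:=M(0)$. We have
$$\|W_k\|\le2M_kU,\qquad\sigma_k=\begin{cases}O(M_k)&\text{for }x\text{-steps},\\O(1)&\text{for }y\text{-steps}.\end{cases}\tag{14}$$
The first bound follows from $Y-X=(M-1)Z$ and $\|\dot X\|=O(1)$. For the second, let $u$ lie in the interval of $c_k$.

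- For an $x$-step, $z_k'-z_k$ is a multiple of $Z(u)$ plus a vector of norm $O(M_k)$. The velocity at $u$ is bounded and orthogonal to $Z(u)$.
- For a $y$-step, $z_k'-z_k=-(M(u)-1)Z(u)+O(1)$. Moreover, $\langle\dot Y,Z\rangle=\dot M\|Z\|^2\in[0,2]$, $\|\dot Y\|=O(M_k)$, and the interval has length $O(1/M_k)$.

Integrating over the interval gives (14).

Let $\gamma_k$ be the missing squared length of $c_k$: it is $1-\|c_k\|^2$ for $x$-steps and $s^2-\|c_k\|^2$ for $y$-steps. Thus $\gamma_k=U^{-2}$, except that $U^{-2}\le\gamma_k\le1$ for short steps. Define
$$r_0^2:=\|\Delta\|^2-\|W_0\|^2,\qquad r_k^2:=r_{k-1}^2+2(\sigma_k-\gamma_k-U^{-2}).\tag{15}$$
We show that these numbers are positive and that, for any constant $C_1$ depending only on $s$, we can arrange
$$r_k\ge C_1M_kU.\tag{16}$$

By Lemma A.3,
$$r_k^2+\|W_k\|^2=\|\Delta\|^2+\sum_{p\le k}G_p,\qquad G_p:=2\langle c_p,c_p'\rangle-\|c_p\|^2-2\gamma_p-2U^{-2}.$$
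Let $u$ be the stamp of $z_k$, and put $\Lambda(u):=\int_0^uM\ge u$. By (11), the list up to $z_k$ contains $(1+O(\varepsilon))u+O(1)$ rounds and $(1+O(\varepsilon))\Lambda(u)/s+O(1)$ points of the second path.

If $s\ne2$, then by (10) each step makes an angle $O(\varepsilon)$ with its partner step. So $G_p=2s-1+O(\varepsilon)$ for $x$-steps and $G_p=s(2-s)+O(\varepsilon)$ for $y$-steps. Consequently,
$$\sum_{p\le k}G_p\ge(2s-1)u+(2-s-O(\varepsilon))\Lambda(u)-O(1).\tag{17}$$

- **For $s>2$,** we have $\Lambda(u)=\mu u$ and $(s-2)\mu<2s-1$. For small $\varepsilon$, (17) is at least $-O(1)$. Since $U=o(R)$, we get $r_k\ge R/2$, and (16) follows.
- **For $s<2$,** let $c':=\frac12\min\{2-s,1+s\}$. For small $\varepsilon$, (17) is at least $c'\Lambda(u)-O(1)\ge c'\kappa u^2/(2U^2)-O(1)$. Also $M_k^2U^2\le2U^2+2\kappa^2u^2/U^2$. So (16) holds for small $\kappa$ and large $N$.
- **For $s=2$,** the partner step of a $y$-step is never short. By (10) and $M\ge U$, the angle between them is $O_\varepsilon(1/U)$, so each $y$-step has $G_p\ge-O_\varepsilon(U^{-2})$. The two $x$-steps of a round have $G_p\ge3-O(\varepsilon)$ and $G_p\ge-2-O(\varepsilon)$. Hence
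$$\sum_{p\le k}G_p\ge\big(1-O(\varepsilon)-O_\varepsilon(\kappa)\big)u-O(1)\ge-O(1).$$
Since $M_kU=\kappa R$, (16) holds for small $\kappa$.

Put $\alpha_k:=r_k-r_{k-1}$, so that $|\alpha_k|\le|r_k^2-r_{k-1}^2|/r_k$. By (14)–(16), an $x$-step has $|\alpha_k|=O(1/(C_1U))$, while $\omega_k\ge\theta/U$. A $y$-step has $|\alpha_k|=O(1/(C_1M_kU))$, while $\omega_k\ge s/(2M_kU)$. Taking $C_1$ large, we obtain
$$|\alpha_k|<\min\{\omega_k,1/U\}.\tag{18}$$

**Step 5: the repair.** Take new directions $e_0,e_1,e_2,\dots$. Move the start of the second path by $r_0e_0$, and replace each listed step by
$$\tilde c_k:=c_k\pm\alpha_ke_0+\sqrt{\gamma_k-\alpha_k^2}\;e_k,$$
with the plus sign for $y$-steps and the minus sign for $x$-steps. The new steps have lengths exactly $1$ and $s$. After $k$ entries of the list, the $e_0$-coordinates of the two paths differ by $r_k$. Denote the new points by $\tilde z_k$, and let $k<l$.

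Suppose that $z_k$ and $z_l$ are on the same path, and let $P$ be the positions in $(k,l]$ belonging to that path. By (12) and (18),
$$\langle\tilde c_k,\tilde z_l-\tilde z_k\rangle\ge\sum_{p\in P}(\omega_k\omega_p+\alpha_k\alpha_p)>0.$$

Suppose that they are on different paths. Let $k'$ be the position of the partner of $z_k$, and let $P$ be the positions in $(k',l]$ belonging to the path of $z_l$. By (12),
$$\langle\tilde c_k,\tilde z_l-\tilde z_k\rangle\ge\sigma_k+\omega_k\sum_{p\in P}\omega_p-\alpha_k\Big(r_k+\alpha_{k'}+\sum_{p\in P}\alpha_p\Big)-(\gamma_k-\alpha_k^2).$$
By (15), $\alpha_kr_k=\sigma_k-\gamma_k-U^{-2}+\alpha_k^2/2$. The right side therefore equals
$$U^{-2}-\alpha_k\alpha_{k'}+\tfrac12\alpha_k^2+\sum_{p\in P}(\omega_k\omega_p-\alpha_k\alpha_p),$$
which is positive by (18). So the new schedule is admissible.

Its initial offset $W_0+r_0e_0$ has the same height and norm as $\Delta$. After a translation and a linear isometry fixing $e$, the paths start at $0$ and $\Delta$.

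**Step 6: counting.** By (11), $J\ge(1-O(\varepsilon))\Lambda(N\theta)/s-O(1)$. This gives the three stated bounds on $J$. Every step has height at least $3h$, which gives the first part of (9).

For the second part, suppose first that $s\le2$. Admissibility implies that the distance from $y_j$ to the last $x$-point decreases with $j$. All points therefore have norm $O(N)$, and we can take $D=O(N)$.

If $s>2$, each repaired step has a component along $\Delta^\perp$ of size at most $s\|W_0\|/R+|\alpha_k|=O(U/R)$. Here we used (14), (15) and $r_k\ge R/2$. There are $O(N)$ steps, so we can take $D=O(R+NU/R)=o(N)$. ∎

### D.2 The launch

**Lemma D.2.** *Fix $s>0$. Let $R$ be large, $D\ge1$, $h>0$ and $N\in\mathbb N$. There is an admissible schedule whose paths end at points $\bar x$ and $\bar x+\Delta$, with $\Delta$ satisfying (8), and which has the following properties.*

*(i) If $s\ne1$, then $y_0=x_0$ and there are $O(R^2+D)$ steps.*

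*(ii) If $s=1$, then $\|y_0-x_0\|\le2^{-2^N}$ and there are $O(N+R^2+D)$ steps.*

*(iii) Let $V$ be the span of the horizontal parts of the steps. Then $\Delta^\perp\in V$. If $\langle z,e\rangle>h$ and the projection of $z$ onto $V$ has norm at most $D$, then $\langle c_k,\bar x+z-z_k\rangle>0$ for every $k$.*

*Proof.* Let $C_2$ be a large constant depending only on $s$.

*Case $s\ne1$.* Put
$$p:=\min\{1,s\},\qquad q:=\max\{1,s\},\qquad\rho:=\tfrac13\operatorname{dist}(p,q\mathbb Z)>0,\qquad\eta_0:=\rho/5.$$
Let $m:=\lceil3R^2/(2p\eta_0)\rceil$, and let $\eta\in[\eta_0/2,\eta_0]$ be chosen below. Both paths start at $0$. The path with step length $q$ always steps by $qe$.

The other path takes $n_0:=2m+\lceil C_2D\rceil$ steps. From height $H$, it takes a *tilted* step
$$(p-\eta)e+\sqrt{2p\eta-\eta^2}\;e',\qquad e'\text{ a new direction},$$
if $\operatorname{dist}(H+p,q\mathbb Z)\ge\rho$ and fewer than $m$ steps have been tilted so far. Otherwise it steps by $pe$. The first step is tilted. By the choice of $\rho$, the distance test cannot fail twice in a row, so all $m$ tilted steps occur among the first $2m$.

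The final height of this path is $n_0p-m\eta$. For large $R$ we have $m\eta_0/2\ge q$, so some interval of values of $\eta$ puts this height within $h$ of a multiple of $q$. We stop the straight path at that multiple. Avoiding countably many values of $\eta$, we also ensure that no two listed points have equal height. Then (8) holds, since $\|\Delta^\perp\|^2=m(2p\eta-\eta^2)\in[R^2,4R^2]$.

List the points by height. Admissibility is immediate except for a tilted step tested against a later point of the straight path. Such a point is higher by at least $\rho$, so the inner product is at least $(p-\eta)\rho-2p\eta>0$.

*Case $s=1$.* Start with $\delta_0:=2^{-2^N}/100$, and apply Lemma B.1 to the following rounds.

1. Use (4) for $N$ rounds, reaching $\delta_N=1/200$.
2. For $\lceil400R^2\rceil$ rounds, take $a_n$ and $b_n$ of height $1/2$ with $\|a_n-b_n\|=1/20$. In each round, their horizontal parts lie in the span of two new directions.
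3. In one round, lower the height difference to $\min\{h,1/200\}$. This is allowed by (3).
4. For $\lceil C_2D\rceil$ rounds, take $a_n=b_n=e$.

We have $\|\Delta^\perp\|^2=\sum_n\|a_n^\perp-b_n^\perp\|^2$, and the first and third stages contribute at most $1$. So (8) holds.

*Property (iii).* In both cases $\Delta^\perp\in V$ by construction. The point $\bar x+z$ is higher than every listed point, which settles the steps parallel to $e$.

Any other step $c_k$ has height bounded below by a positive constant depending on $s$. It also satisfies
$$\langle c_k^\perp,\bar x-z_k\rangle\ge-2,\qquad\langle c_k^\perp,z\rangle\ge-D.$$
Its path continues for at least $C_2D$ steps parallel to $e$. For large $C_2$, the resulting gain in height outweighs these two terms. ∎

### D.3 Proof of Theorem 3.2

For large $N$, take $R$, $D$ and $h$ from Proposition D.1. Build the launch of Lemma D.2, and then the core for the resulting $\Delta$.

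By an isometry fixing $e$ and $\Delta^\perp$, place the core in the span of $e$, $\Delta^\perp$ and new directions. The projection of a core point onto $V$ is then its projection onto $\Delta^\perp$, which has norm at most $D$ by (9).

Translate the core by $\bar x$ and append it to the launch. By (9) and Lemma D.2(iii), the combined schedule is admissible, and it ends with an $x$-point. Lemma A.4 turns it into a piecewise linear convex objective.

If $s\le2$, the first run has $O(N)$ steps. Take $N$ to be a sufficiently small constant multiple of $K$. The bounds on $J$ in Proposition D.1 give the stated termination times, and Lemma D.2 gives the stated starting points.

If $s>2$, the first run has $N+o(N)$ steps and the second has at least $cN$. Take $N=(1-o(1))K$. Since $c<c_s$ was arbitrary, the bound $(c_s-o(1))K$ follows. ∎
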